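# HOW MANY AGGREGATE LABELS DETERMINE THE AUC OF SEVERAL MODELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregate labels report one mean response for each group of instances, or bag. Bag design for evaluation has treated a single model, but a release is often needed to compare several. We ask how many exact population bag means determine the area under the receiver operating characteristic curve (AUC) of $d$ given models with no remaining ambiguity. Each of $K$ feature states occurs $r\ge2$ times with a shared response probability, each model ranks the states without ties, and bags may differ in size. For fixed $d$ and $r$, the worst-case number of means is $\Theta(K^{d/r})$ when $d<r$. It is $(\frac r{r-1}+o(1))K\log\log K/\log K$ when $d=r$, and $(\frac{d-r}{d-1}+o(1))K$ when $d>r$. The upper bounds hold for all rankings, and almost all rankings attain them. The proof also gives sharp constants in the Erdős–Newman problem on additive bases for $K$ integers below $K^d$, for every integer $d\ge2$. For equal-sized bags and $d>r\ge1$, we show that the worst-case AUC width with $m$ bags has order $m^{-r/d}$ at fixed prevalence, provided that bags hold at least $\log K$ instances.

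## 1 INTRODUCTION

Comparing ranking models is difficult when responses are disclosed only as group averages. Many assignments of response probabilities reproduce the same averages, and they can disagree about which model has the larger AUC. A curator who forms the groups can reduce this disagreement. However, each instance enters only one bag, so one partition has to serve every model.

Anonymous (2026) introduced this design problem for one model. They measure a partition by its *sharp width*, the length of the AUC interval compatible with the bag means. If every instance has its own response probability and scores are distinct, $m$ equal bags of adjacent ranks leave width at most $1/m$, and this is minimax optimal under an integrality condition. If instances with identical features share a probability, spreading them over several bags can do better, and a few of their small test blocks reach width zero. That setting is treated by local search, and releases that serve several scorers are left open (their Appendix E.5).

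We determine when a release can leave no uncertainty about any of $d$ models. The answer changes when the number of models reaches the number $r$ of repeats. For $K$ states that each occur twice, the worst-case requirements are as follows.

| Models | Bag means needed as $K\to\infty$, with unrestricted bag sizes |
|---|---|
| 1 | $\Theta(\sqrt K)$ |
| 2 | $(2+o(1))\,K\log\log K/\log K$ |
| 3 | $(1/2+o(1))\,K$ |
| $d\ge3$ | $(\frac{d-2}{d-1}+o(1))\,K$ |

The lower bounds come from counting partitions. The main work is to show that this count can be matched, including its leading constant, for every choice of rankings.

Our contributions are as follows.

- For fixed $d$ and $r\ge2$, we find the number of bags of unrestricted size that identify $d$ AUC values. The constant is sharp whenever $d\ge r$ (Theorem 2).
- We obtain the asymptotic answer to the basis problem of Erdős & Newman (1977) at every integer exponent $d\ge2$ (Theorem 3 and Corollary 4).
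- For equal capacities of at least $\log K$ and $d>r$, we determine the order of the worst-case width, and we attain it in polynomial time (Theorem 6).

## 2 Related Work

**Bag construction.** Learning from label proportions fits instance predictors to group responses (Quadrianto et al., 2009). Curation methods choose the groups so as to improve training (Chen et al., 2023; Javanmard et al., 2024). The closest work is Anonymous (2026). From it we take the width objective, the shared-state model, the affine form of AUC, and the observation that the width vanishes when the rank contrast lies in the row span of the incidence matrix.

**Partial identification of performance.** Polo et al. (2024) bound performance metrics under weak supervision. Cormode & Markov (2023) bound the AUC error caused by binning scores, and Xu & Tan (2026) derive sharp AUC intervals from prescribed ordered bins. These bins follow the order of one score. Our bags are designed for several orders at once.

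**Additive bases.** Erdős & Newman (1977) asked how small a set $\Lambda$ can be if $\Lambda+\Lambda$ must contain $K$ given integers. Their counting argument gives a lower bound of order $K\log\log K/\log K$ for typical sets below $K^2$, and a linear lower bound for sets below higher powers of $K$. Our lower bounds adapt that argument. Alon, Bukh & Sudakov (2009) matched the order at $K^2$ by covering the integers with translates of a small set. To our knowledge, neither the constant at $K^2$ nor a matching upper bound at higher powers was known.

**Proof techniques.** Our construction for $d>r$ uses paths with evenly spaced leaves, a form of the balanced rooted trees of Bukh & Conlon (2018). Janzer, Sudakov & Tomon (2024) find small dense subgraphs by placing the leaves of such trees in a random set. Here different edges must also represent different states, which requires a new collision estimate (Lemma 8). Our equal-capacity design applies the greedy equal-mass quantizer of Chevallier (2018) to successive residuals, as in multistage quantization (Juang & Gray, 1982).

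## 3 Problem Formulation

**3.1 Design Inputs and Evaluation Targets.** A pool has $N$ rows divided among $K$ states. The rows of state $a$ share a response probability $u_a\in[0,1]$, and each of $d$ fixed scorers gives them a common score. We call $u$ a *world*. Its prevalence $\pi$ is the average probability over rows, and we assume $0<\pi<1$.

For scorer $s$, let $G_i^s$ be the proportion of rows that it places below row $i$, less the proportion that it places above. Let $c^s_a$ be the sum of $G^s_i$ over the rows of state $a$. With half credit for ties, Proposition 1 of Anonymous (2026) gives

$$\mathrm{AUC}_s(u)=\frac12+\frac{\langle c^s,u\rangle}{2N\pi(1-\pi)}.\tag{1}$$

In an *$r$-fold pool*, each state has exactly $r$ rows and no scorer ties two states. Scorer $s$ is then described by a permutation $\sigma^s$ of $\{1,\dots,K\}$, and

$$c^s=(2r^2/N)\,\sigma^s+\text{a constant vector}.\tag{2}$$

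**3.2 Compatible Worlds and Exact Identification.** A design $B$ partitions the rows into $m$ nonempty bags. Their sizes are unrestricted in Section 4 and equal in Section 5. Let $(A_B)_{ja}$ count the rows of state $a$ in bag $j$. The bag means reveal $A_Bu$, and hence $\pi$. The width $\mathsf W_s(B\mid u)$ is the range of $\mathrm{AUC}_s$ over worlds $\tilde u$ with $A_B\tilde u=A_Bu$. We say that $B$ *identifies* the scorers if all $d$ widths vanish in every world.

**Proposition 1 (Width and bag weights).** *Let $e_s=\min_{\lambda\in\mathbb R^m}\|c^s-A_B^\top\lambda\|_1$ and $\tau=\min_a\min\{u_a,1-u_a\}$. Then*

$$\frac{\tau\,e_s}{N\pi(1-\pi)}\le \mathsf W_s(B\mid u)\le\frac{e_s}{2N\pi(1-\pi)}.$$

Identification therefore means that the bags can be given weights in $\mathbb R^d$ that add up, over the rows of each state $a$, to $(c^1_a,\dots,c^d_a)$. Zero width in one world with $\tau>0$ already implies zero width in all worlds. Knowing such a reference world cannot help a curator reach zero width.

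Throughout, $d$ and $r$ are fixed, constants may depend on them, and logarithms are natural. All proofs are in Appendix A.

## 4 Exact Identification of Several Models

**4.1 The Number of Bag Means.** Let $M_{d,r}(K)$ be the least $m$ such that every $d$ rankings of an $r$-fold pool are identified by some design with at most $m$ bags. One bag per state gives $M_{d,r}(K)\le K$.

**Theorem 2 (Identification threshold).** *Fix integers $d\ge1$ and $r\ge2$. With exact bag means and unrestricted bag sizes, as $K\to\infty$,*

$$M_{d,r}(K)=\begin{cases}\Theta(K^{d/r}), & d<r,\\[4pt] \left(\dfrac r{r-1}+o(1)\right)\dfrac{K\log\log K}{\log K}, & d=r,\\[10pt] \left(\dfrac{d-r}{d-1}+o(1)\right)K, & d>r.\end{cases}\tag{3}$$

*The lower bounds hold for all but an $e^{-K}$ fraction of $d$-tuples of rankings. The upper bounds also hold with tied scores and with multiplicities anywhere between $r$ and a fixed constant.*

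Thus $o(K)$ means suffice for every $d$ models exactly when $d\le r$.

The upper bounds also cover overlapping reports. Suppose that each of $K$ records has one binary outcome and may enter bags $r$ times, counted with multiplicity. Taking $u$ to be the outcome vector shows that the bag counts determine all $d$ empirical AUC values.

**4.2 Designs as Additive Bases.** For a finite set $T\subset\mathbb Z^d$, let $\mathsf b(T)$ be the smallest size of a set $\Lambda\subset\mathbb Z^d$ such that every member of $T$ is a sum of $r$ members of $\Lambda$, with repetition allowed. We call the members of $T$ *targets* and those of $\Lambda$ *weights*.

Take the rank vectors of the states as targets. Each representation assigns weights to the $r$ rows of a state, and rows of equal weight form a bag. The upper bounds in Theorem 2 follow in this way from the next result.

**Theorem 3 (Small bases for arbitrary sets).** *Fix integers $d\ge1$ and $r\ge2$, and a constant $C_0$. If $K\le Q\le C_0K$ and $T\subseteq\{0,\dots,Q-1\}^d$ has at most $K$ elements, then $\mathsf b(T)$ is at most the right side of (3), uniformly in $T$.*

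**Corollary 4 (Sharp Erdős–Newman constants).** *Over all $K$-element sets $T\subseteq\{0,\dots,K^d-1\}$, the largest value of $\min\{|\Lambda|:\Lambda\subset\mathbb Z,\ T\subseteq\Lambda+\Lambda\}$ is $(2+o(1))K\log\log K/\log K$ for $d=2$. It is $(\frac{d-2}{d-1}+o(1))K$ for each integer $d\ge3$.*

**4.3 The Three Constructions.** For $d<r$, each row carries a block of the binary digits of its state's ranks.

For $d=r$, we draw a small random stock of weights and reuse it for many states. We then look for one new weight that completes as many representations as possible. The new weights dominate the cost.

For $d>r$, the new weights are linked along a path. A path edge represents a state by two new weights and $r-2$ stock weights. An edge hanging from the path uses one new weight and $r-1$ stock weights. Suitable spacing of the hanging edges makes the ratio of new weights to states approach $(d-r)/(d-1)$. Additive structure among the targets can make the number of these configurations fluctuate heavily. We show that whenever this happens, some subset of the targets already has a small basis.

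## 5 Equal Capacities and Worst-Case Width

**5.1 Limits of Exact Identification.** Now let all bags have capacity $n=N/m$. The lower bounds in Theorem 2 still apply. For almost all rankings and large $K$, identification requires $n\le(r-1+o(1))\log K/\log\log K$ when $d=r$. It requires $n\le r(d-1)/(d-r)$ when $d>r$.

Equal capacities also create arithmetic obstructions, which is why Section 4 lets the sizes vary.

**Proposition 5 (Parity obstruction).** *In a 2-fold pool, an odd number of equal bags whose capacity is divisible by four cannot identify even one scorer.*

When their six states have distinct scores, the twelve-row blocks of Anonymous (2026) are instances of this obstruction.

**5.2 Optimal Width for Several Scorers.** When $d>r$, large bags must usually leave positive width. We determine its order.

**Theorem 6 (Equal-capacity width).** *Fix integers $d>r\ge1$. There are constants $c,C>0$ with the following properties.*

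*(a) Suppose that every state has at least $r$ rows and that $m$ divides $N$. For any $d$ scorers, one can compute in polynomial time a partition $B$ into $m$ equal bags such that, in every world,*
$$\max_s\mathsf W_s(B\mid u)\le \frac{C\,m^{-r/d}}{\pi(1-\pi)}.$$

*(b) In an $r$-fold pool, let $K$ be sufficiently large and $N/m\ge\log K$. For all but an $e^{-K}$ fraction of $d$-tuples of rankings, every partition $B$ into $m$ bags satisfies $\max_s\mathsf W_s(B\mid\pi\mathbf 1)\ge c\,m^{-r/d}$.*

The case $r=1$ is the separate-row model. There, adding a second scorer raises the worst-case width from order $1/m$ to order $1/\sqrt m$.

## 6 Conclusion

The number of times a state is repeated limits how many models a small aggregate release can evaluate exactly. With $r$ repeats, fewer than $r$ models allow bags of polynomial average size. In the worst case, $r$ models allow an average size of order $\log K/\log\log K$, and more than $r$ models allow only a bounded average size.

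The analysis assumes exact population means and scorers that are known before the release. For $d\ge r$, Theorem 2 is an asymptotic existence result, and its bags have unequal sizes. We have not determined the identification threshold under equal capacities, or extended Corollary 4 to noninteger exponents.

## REFERENCES

Noga Alon, Boris Bukh, and Benny Sudakov. Discrete Kakeya-type problems and small bases. *Israel Journal of Mathematics*, 174:285–301, 2009.

Anonymous. Bag design for model evaluation from aggregate labels. Under review at ICLR 2027, 2026.

Boris Bukh and David Conlon. Rational exponents in extremal graph theory. *Journal of the European Mathematical Society*, 20:1747–1757, 2018.

Lin Chen, Gang Fu, Amin Karbasi, and Vahab Mirrokni. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

Julien Chevallier. Uniform decomposition of probability measures: Quantization, clustering and rate of convergence. *Journal of Applied Probability*, 55:1037–1045, 2018.

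Graham Cormode and Igor L. Markov. Federated calibration and evaluation of binary classifiers. *Proceedings of the VLDB Endowment*, 16, 2023.

Paul Erdős and Donald J. Newman. Bases for sets of integers. *Journal of Number Theory*, 9:420–425, 1977.

Oliver Janzer, Benny Sudakov, and István Tomon. Small subgraphs with large average degree. *Combinatorica*, 44, 2024.

Adel Javanmard, Matthew Fahrbach, and Vahab Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. In *International Conference on Machine Learning*, 2024.

Biing-Hwang Juang and A. H. Gray. Multiple stage vector quantization for speech coding. In *IEEE International Conference on Acoustics, Speech, and Signal Processing*, 1982.

Felipe Maia Polo, Subha Maity, Mikhail Yurochkin, Moulinath Banerjee, and Yuekai Sun. Weak supervision performance evaluation via partial identification. In *Advances in Neural Information Processing Systems*, 2024.

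Novi Quadrianto, Alex J. Smola, Tibério S. Caetano, and Quoc V. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10:2349–2374, 2009.

Hengyao Xu and Tao Tan. Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458, 2026.

## A Proofs

### A.1 Proof of Proposition 1

Two compatible worlds have the same prevalence. Their difference $z$ satisfies $A_Bz=0$ and $\|z\|_\infty\le1$. By duality, the maximum of $\langle c^s,z\rangle$ over all such vectors is $e_s$, so (1) gives the upper bound. If $z$ attains that maximum, then $u+\tau z$ and $u-\tau z$ are compatible worlds, which gives the lower bound. ∎

### A.2 Lower Bounds in Theorem 2

In an $r$-fold pool $A_B^\top\mathbf1=r\mathbf1$. By (2), a design identifies scorer $s$ exactly when $\sigma^s$ lies in the row span of $A_B$. Splitting a bag preserves identification, so we may count designs with exactly $m\le K$ bags. There are at most $m^{rK}/m!$ of them.

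A subspace of dimension at most $m$ projects injectively onto some $m$ coordinates, so it contains at most $K^m$ permutations. The fraction $f$ of ranking tuples that some design identifies is therefore at most $m^{rK}K^{dm}/\{m!\,(K!)^d\}$. Since $j!\ge(j/e)^j$,

$$\log f\le(rK-m)\log m-d(K-m)\log K+(d+1)K.\tag{4}$$

We evaluate this bound in the three regimes.

- If $d<r$ and $m\sim\gamma K^{d/r}$, it is $(r\log\gamma+d+1+o(1))K$.
- If $d=r$ and $m\sim\gamma K\log\log K/\log K$, it is $(\gamma(r-1)-r+o(1))K\log\log K$.
- If $d>r$ and $m\sim\gamma K$, it is $(\gamma(d-1)-(d-r)+o(1))K\log K$.

The bound is eventually below $-K$ for small $\gamma$ in the first case, and for every $\gamma$ below the claimed constant in the other two. ∎

### A.3 Digits, Patterns and Lifting

**Theorem 3 for $d<r$.** A target has $d\lceil\log_2Q\rceil$ binary digits. Divide their positions into $r$ nearly equal groups. Let $\Lambda$ contain every vector whose nonzero digits lie in one group. Then $|\Lambda|=O(K^{d/r})$, and each target is a sum of $r$ members of $\Lambda$. ∎

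For $d\ge r$ we work in $\Gamma=(\mathbb Z/Q\mathbb Z)^d$, which has size $V=Q^d\asymp K^d$. Distinct targets remain distinct in $\Gamma$.

A *pattern* $F$ is a connected multigraph with a root $*$ whose removal leaves a forest. The other vertices are *inner*. An edge is an *inner edge*, a *leg* joining an inner vertex to the root, or a loop at the root. We write $E$ for the edge set and $v$ for the number of inner vertices.

**Lemma 7 (Lifting).** *For $U\subseteq\Gamma$ and $v\ge1$, there is a set $U^+\subset\mathbb Z^d$ of size $O_v(|U|)$ with the following property. Suppose that the edges of a loopless pattern with $v$ inner vertices carry targets satisfying*

$$t_e=y_a+y_b+h_e\quad\text{in }\Gamma\qquad(e=ab),\tag{5}$$

*where $y_*=0$, and $h_e$ is a sum of $r-2$ members of $U$ on an inner edge and of $r-1$ members on a leg. Then $U^+$ and at most $v$ further integer weights represent all these targets over $\mathbb Z^d$.*

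*Proof.* Regard $U$ as a subset of $\{0,\dots,Q-1\}^d$. In each tree of the inner forest, lift one $y_a$ to this box. Lift the others so that (5) holds over the integers on inner edges. All lifts have size $O(vQ)$. The discrepancy on a leg is then $Q$ times an integer vector with entries $O(v)$, and we add it to one summand of $h_e$. Let $U^+$ consist of all such translates of members of $U$. ∎

### A.4 Proof of Theorem 3 for $d=r$

Fix a small $\varepsilon>0$. Write $\Lambda_K=\log\log K$ and $P=\lfloor K/(\Lambda_K\log K)\rfloor$. We represent the targets in rounds. Suppose that $K'\in[K/\log K,K]$ targets remain, and set

$$k=\left\lfloor\frac{(1-\varepsilon)(r-1)\log K}{r\Lambda_K+\log(K/K')}\right\rfloor,\qquad \mu=\frac{K'P^{r-1}}V,\qquad x=\frac k{K'}\cdot\frac{V\mu^k}{k!}.$$

All estimates below are uniform in $K'$. We have $k\asymp\log K/\Lambda_K$ and $\mu=o(1)$. Also $\log(k/\mu)=(1+o(1))(r\Lambda_K+\log(K/K'))$, so for large $K$,

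$$x\ge K^{r-1}(\mu/k)^k\ge K^{\varepsilon/2}.$$

**Random stock.** Draw $r-1$ lists of $P$ independent uniform elements of $\Gamma$. For an index tuple $i\in\{1,\dots,P\}^{r-1}$, let $h(i)$ be the sum of the indexed entries.

A *hit* at $y\in\Gamma$ is a pair $(t,i)$ such that $t$ is a remaining target and $t=y+h(i)$. A *scheme* is a set of $k$ pairs $(t,i)$ whose targets are distinct and whose index tuples differ pairwise in every coordinate. Call $y$ *good* if its complete set of hits is a scheme. Let $X_t$ count the good $y$ that have a hit with target $t$.

**First moment.** There are $(1-o(1))(K'P^{r-1})^k/k!$ schemes, and a fraction $k/K'$ of them contain $t$. The pairs of a given scheme are all hits at a given $y$ with probability $V^{-k}$.

Conditional on this event, every other index tuple has a uniform sum. Indeed, it either uses an entry outside the scheme, or uses some but not all entries of one of the scheme's tuples. A further hit thus has conditional probability at most $\mu$. It follows that $\mathbb EX_t=(1-o(1))x$.

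**Second moment.** Condition on a scheme containing $t$ being hit at $y$, and on the values of all its list entries. Call an index tuple *old* if it uses only these entries, and *new* otherwise. There are $k^{r-1}$ old tuples. New tuples that differ pairwise in every coordinate have independent uniform sums. Each $y'$ counted by $X_t$ falls into one of three cases.

1. The hit on $t$ is old. This allows at most $k^{r-1}$ values of $y'$.
2. The hit on $t$ is new and another hit is old. Then $y'$ lies in a fixed set of size at most $K'k^{r-1}$. Each member has a new hit on $t$ with probability at most $\mu/K'$.
3. All hits are new. The union bound over schemes gives an expected count of at most $x$.

Summing over the first $y$ and its scheme gives $\mathbb EX_t^2\le x(x+2k^{r-1})=(1+o(1))x^2$.

**One round.** By these two moments, we can fix lists with $\sum_t|X_t-x|=o(xK')$. There are then $(1+o(1))xK'/k$ good elements. For all but $o(K')$ targets, a uniform good element hits that target with probability $(1+o(1))k/K'$.

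Sample $\lceil\varepsilon K'/k\rceil$ good elements independently. They hit at least $(1-e^{-\varepsilon}-o(1))K'\ge\varepsilon(1-\varepsilon)K'$ targets in expectation, and we fix a sample that does so. Lemma 7 with $v=1$ represents these targets by $\varepsilon K'/k+O(P)$ weights.

**All rounds.** Let $K_j$ be the number of targets that remain before round $j\ge0$. Then $K_j\le K(1-\varepsilon+\varepsilon^2)^j$. Hence $\sum_j\varepsilon K_j\le K/(1-\varepsilon)$ and

$$\sum_jK_j\log(K/K_j)\le\sum_j\sqrt{KK_j}=O_\varepsilon(K).$$

After $O_\varepsilon(\Lambda_K)$ rounds, fewer than $K/\log K$ targets remain. Represent each of them by itself and $r-1$ zeros. The total number of weights is at most

$$\frac{1+o(1)}{(1-\varepsilon)^2}\cdot\frac r{r-1}\cdot\frac{K\Lambda_K}{\log K}+O_\varepsilon\!\left(\frac K{\log K}\right).$$

Letting $\varepsilon\to0$ completes the proof. ∎

### A.5 A Collision Bound

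This subsection supplies the main estimate for $d>r$. Put $\beta=(d-r)/(d-1)$ and fix $\varepsilon>0$. Call a target set $T$ *incompressible* if $\mathsf b(T')>(\beta+\varepsilon)|T'|$ for every nonempty $T'\subseteq T$.

**Deficits.** For a set $S$ of inner vertices of a pattern $F$, define

$$D(S)=(d-1)|S|-(d-r)\,\#\{\text{edges with an endpoint in }S\}.$$

Let $D(F)=\max_SD(S)$. This is a nonnegative integer, since $S$ may be empty. The function $S\mapsto D(S)$ is supermodular, so its maximisers are closed under intersection. If $D(F)>0$, some inner vertex therefore lies in every maximiser.

Let $F/e$ be the pattern obtained by contracting $e$, or by deleting it if it is a loop. Contracting a leg merges its inner endpoint into the root. Consider a set of inner vertices of $F/e$. If it contains a vertex formed by contracting an inner edge, its deficit is that of the corresponding set in $F$ minus $r-1$. Otherwise it has the same deficit as a set in $F$ that avoids the endpoints of $e$. Consequently,

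$$\begin{gathered}D(F/e)\le D(F)\ \text{ for every edge } e,\\ D(F/e)\le D(F)-1\ \text{ if an endpoint of $e$ lies in every maximiser.}\end{gathered}\tag{6}$$

**Collisions.** Assign to the edges pairwise disjoint sets $T_e\subseteq T$, each of size $L$. Let $t_e,t_e'$ be uniform on $T_e$, all independent, and put $\delta_e=t_e-t'_e\in\Gamma$. Define

$$H_F=\{(z_a+z_b)_{ab\in E}:\ z_a\in\Gamma,\ z_*=0\},\qquad q(F)=\mathbb P(\delta\in H_F).$$

We claim that

$$\mathbb P(\delta\in H_F,\ \delta_e=0)=q(F/e)/L,\qquad q(F)\le q(F/e)\ \text{ if $e$ is not a loop}.\tag{7}$$

Two-colour the inner forest and negate $z$ on one colour. Each $z_a+z_b$ becomes $\pm(z_a-z_b)$. The $\delta_e$ are independent and symmetric, so every probability in (7) is unchanged if we define $H_F$ by differences along arbitrarily oriented edges. With that definition, setting $\delta_e=0$ identifies the endpoints of $e$, which proves the equality.

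For the inequality, $q(F)$ is the probability that two independent copies of the class of $(t_f)_{f\in E}$ in $\Gamma^E/H_F$ agree. Replacing $t_e$ by zero turns this probability into $q(F/e)$. Restoring $t_e$ adds an independent summand, and convolution with a probability distribution cannot increase an $\ell_2$ norm. This proves (7).

**Lemma 8 (Incompressible sets have few collisions).** *If $T$ is incompressible, every pattern satisfies $q(F)\le C\,L^{D(F)-|E|}$, where $C$ depends only on $d$, $r$, $\varepsilon$ and $|E|$.*

*Proof.* We use induction on $|E|$. The case with no edges is immediate.

If $D(F)>0$, take an edge $e$ at a vertex that lies in every maximiser. By (6), (7) and induction,

$$q(F)\le q(F/e)\le CL^{(D(F)-1)-(|E|-1)}.$$

Now let $D(F)=0$. Taking $S$ to be all inner vertices shows that $v\le\beta|E|$. Partition $\prod_eT_e$ into classes modulo $H_F$, using the definition by sums. Suppose that one class contains $J\ge2$ tuples that differ pairwise in every coordinate. Then $F$ has no loops, and these tuples contain $J|E|$ distinct targets.

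For one of the tuples, solve $t_e=y_a+y_b$ on the inner forest, and put $h_e=t_e-y_a$ on each leg $e=a{*}$. Every other tuple in the class satisfies (5) with the same $h$ and a different $y$. Apply Lemma 7 to the set $U$ consisting of zero and these leg values. It represents the $J|E|$ targets by at most $Jv+O_F(1)\le\beta J|E|+O_F(1)$ weights. Incompressibility forces $J\le J_0$ for a constant $J_0$.

In each class, choose a maximal family of tuples that differ pairwise in every coordinate. Every tuple of the class agrees with a member of this family in some coordinate. The class is thus covered by at most $J_0|E|$ subsets, each constant in one coordinate. Subsets belonging to the same coordinate are disjoint. By Cauchy–Schwarz, the squared size of the class is at most

$$J_0|E|\sum_e\#\{\text{ordered pairs in the class that agree at }e\}.$$

Sum over classes, divide by $L^{2|E|}$ and apply (7). This gives

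$$q(F)\le J_0|E|\sum_e q(F/e)/L.$$

By (6), each $F/e$ has deficit zero. Induction yields $q(F)\le CL^{-|E|}$. ∎

### A.6 Proof of Theorem 3 for $d>r$

We show that, for large $K$, no target set with $\varepsilon K\le|T|\le K$ is incompressible. This suffices. We can then repeatedly remove a nonempty subset $T'$ with $\mathsf b(T')\le(\beta+\varepsilon)|T'|$ until fewer than $\varepsilon K$ targets remain, and represent those individually. The total is at most $(\beta+2\varepsilon)K+1$.

Suppose, then, that such a set $T$ is incompressible.

**The pattern.** Put $g=(d-r)/(r-1)$. Let $F_0$ have an inner path on the vertices $0,\dots,\lfloor g\kappa\rfloor$, with one leg at $\lfloor gi\rfloor$ for each $i=0,\dots,\kappa$. It has $v=\lfloor g\kappa\rfloor+1$ inner vertices and $|E|=v+\kappa$ edges. Since $g/(1+g)=\beta$, we can fix $\kappa$ so that $v/|E|<\beta+\varepsilon/2$. Assign disjoint sets $T_e$ of size $L=\lfloor|T|/|E|\rfloor\asymp K$.

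An interval of $v'$ inner vertices that carries at least $\ell'$ legs has $v'>g(\ell'-1)$. By integrality,

$$(d-1)v'-(d-r)(v'-1+\ell')=(r-1)v'-(d-r)(\ell'-1)\ge1.\tag{8}$$

This also holds for $\ell'=0$.

A *segment* $F'$ is the pattern formed by an interval of $v'$ inner vertices, its path edges and any $\ell'\ge1$ of its legs. It has $e'=v'-1+\ell'$ edges. Let $S$ be a proper subset of its inner vertices. The deficit of the full set exceeds $D(S)$ by a sum of terms (8), one for each component of the complement of $S$. The full set is therefore the unique maximiser, and $D(F')=(d-1)v'-(d-r)e'$.

Put $w(F')=(r-2)e'+\ell'$. Substitution gives

$$D(F')-e'+d(\ell'-1)=w(F')-1.$$

Lemma 8 and the second line of (6) now show that, for every edge $e$ of $F'$,

$$V^{\ell'-1}\max\{q(F'),\,q(F'/e)\}\le C\,K^{w(F')-1}.\tag{9}$$

**Random stock.** Give each inner edge of $F_0$ $r-2$ slots and each leg $r-1$ slots. A segment then has $w(F')$ slots. For every slot, draw a separate list of $P=\lceil K/\log K\rceil$ independent uniform elements of $\Gamma$.

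A *candidate* chooses a target $t_e\in T_e$ for each edge and a list index for each slot. Let $h_e$ be the sum of the chosen entries on $e$. The candidate is *valid* if $t-h\in H_{F_0}$, which means that (5) has a solution. Let $Z$ count the valid candidates.

The path equations have $V$ solutions, and these prescribe distinct values on the $\kappa+1$ legs. The leg sums are independent and uniform. Each candidate is therefore valid with probability $V^{-\kappa}$.

**Second moment.** Choose two candidates independently and uniformly, and condition on their slot indices. Call an edge *closed* if the indices agree in all its slots, and *open* otherwise. An edge without slots is closed. On closed edges $h_e=h_e'$. On open edges, $h_e$ and $h'_e$ are independent and uniform.

Both candidates are valid exactly when the first is valid and $\delta-(h-h')\in H_{F_0}$. Given $t$, $t'$, $h-h'$ and the inner-edge values of $h$, the first is still valid with probability $V^{-\kappa}$. The map from $z$ onto $H_{F_0}$ is injective, so the other event has probability

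$$V^{-\#\text{open}}\ \mathbb E\,\#\{z:\ z_a+z_b=\delta_{ab}\text{ on every closed edge }ab\}.$$

The closed inner edges divide the path into intervals, and the expectation factors over them. An interval with no closed leg contributes $V$. Any other interval forms a segment $F'$ with its closed legs and contributes $q(F')$. Using $\kappa=|E|-v$, we obtain

$$\mathbb P(\text{both valid}\mid\text{indices})=V^{-2\kappa}\prod_{F'}V^{\ell'-1}q(F').\tag{10}$$

If no leg is closed, the product is empty. Any other set of closed edges occurs with probability at most $\prod_{F'}P^{-w(F')}$. By (9), its contribution to the mean of the product in (10) is at most

$$\prod_{F'}\frac{C(\log K)^{w(F')}}K=o(1).$$

There are boundedly many sets of edges. Hence $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$.

Let $Z_e$ count the ordered pairs of valid candidates with the same target on $e$. We repeat the calculation with the added condition $\delta_e=0$. If $e$ lies in one of the segments, (7) replaces that segment's $q(F')$ by $q(F'/e)/L$. Otherwise (10) is simply divided by $L$. Estimate (9) covers both cases, so $\mathbb EZ_e\le(1+o(1))(\mathbb EZ)^2/L$.

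**Selection.** By the inequalities of Chebyshev and Markov, some choice of lists has $Z\ge\mathbb EZ/2$ and $\sum_eZ_e\le CZ^2/K$. For these lists, two independent uniform valid candidates share a target with probability at most $C/K$.

Sample $J=\lceil K/\sqrt{\log K}\rceil$ valid candidates. The expected number of pairs that share a target is $O(J^2/K)=o(J)$. Some sample therefore covers $(1-o(1))J|E|$ distinct targets. Lemma 7 represents them by at most $Jv+O(P)=(1+o(1))Jv$ weights. Since $v/|E|<\beta+\varepsilon/2$, this contradicts incompressibility. ∎

### A.7 Upper Bounds in Theorem 2 and Proof of Corollary 4

**Theorem 2.** Let the multiplicities lie between $r$ and a fixed integer $R$. The vector $N(c^1_a,\dots,c^d_a)$ is integral, and its entries have absolute value at most $RN\le R^2K$. Add $rR^2K$ to each coordinate and apply Theorem 3 with $Q=(r+1)R^2K+1$. Then subtract $R^2K$ from each coordinate of every weight and divide by $N$.

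Assign the $r$ summands for state $a$ to $r$ of its rows, and give its other rows weight zero. Group the rows by weight. This uses at most one more bag than the bound in Theorem 3, and it gives $e_s=0$ for every $s$. Proposition 1 shows that the design identifies all the scorers. ∎

**Corollary 4.** Write the integers in base $K$ and apply Theorem 3 with $r=2$ to their digit vectors. Map the weights back by $y\mapsto\sum_jy_jK^{j-1}$. This proves the upper bounds.

Conversely, a basis of size at most $m\le K$ partitions the $2K$ summand positions into at most $m$ classes, and we refine this partition to exactly $m$. Each such partition accounts for at most $K^{dm}$ ordered target lists, by the dimension argument in Appendix A.2. There are at least $(K^d/2)^K$ lists of distinct integers. The represented fraction therefore obeys (4) with $r=2$, which gives the lower bounds. ∎

### A.8 Proof of Proposition 5

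View the bags as vertices and the states as edges of an $n$-regular multigraph, with loops allowed. Identification gives real weights satisfying $\lambda_i+\lambda_j=\sigma_a$ on each edge $a=ij$.

In a component that is not bipartite, an odd closed walk shows that all weights lie in $\frac12\mathbb Z$. In a bipartite component, the two sides have equal size and their weights lie in $z+\mathbb Z$ and $-z+\mathbb Z$ for some $z$. Their total is then an integer. Hence $2\sum_j\lambda_j\in\mathbb Z$.

Summing over edges gives $n\sum_j\lambda_j=K(K+1)/2$, where $K=mn/2$ is even. Thus $2\sum_j\lambda_j=m(K+1)/2$, which is not an integer when $m$ is odd. ∎

### A.9 Proof of Theorem 6

For vectors $z_1,\dots,z_J\in\mathbb R^d$, write $[z]_p=(J^{-1}\sum_i\|z_i\|_\infty^p)^{1/p}$, with the maximum when $p=\infty$. The next argument follows Chevallier (2018).

**Lemma 9 (Equal-size quantization).** *Let $p\ge1$ and $1/p>1/p_0+1/d$. One can select disjoint groups of exactly $n$ vectors and subtract a common weight within each group, leaving the other vectors unchanged, so that the residuals $z'$ satisfy $[z']_p\le C(n/J)^{1/d}[z]_{p_0}$. Here $C$ depends only on $p$, $p_0$ and $d$.*

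*Proof.* Put $R=[z]_{p_0}$, and suppose that $j\ge2n$ vectors remain ungrouped. By Markov's inequality, at least $j/2$ of them have norm at most $R(2J/j)^{1/p_0}$. Cut the corresponding cube into $\lfloor(j/2n)^{1/d}\rfloor^d$ equal cubes. One contains at least $n$ ungrouped vectors. Group $n$ of them and subtract its centre. Their residual norms are at most

$$CR\,(n/J)^{1/d}(J/j)^{1/p_0+1/d}.$$

Repeat until fewer than $2n$ vectors remain. The grouped vectors contribute at most $CR^p(n/J)^{p/d}\int_0^1x^{-p/p_0-p/d}\,dx$ to $[z']_p^p$, and the integral is finite. By Hölder's inequality, the remaining vectors contribute at most $R^p\min\{1,2n/J\}^{1-p/p_0}\le R^p(2n/J)^{p/d}$. ∎

**Part (a).** Split the rows of each state into pieces of size between $r$ and $2r-1$. There are $J\asymp N$ pieces. Give each piece the sum of $(G_i^1,\dots,G_i^d)$ over its rows. These vectors have norm at most $2r$.

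For $k=1,\dots,r$, apply Lemma 9 to the current residuals with $1/p_0=(k-1)/r$ and $1/p=k/r$. Its hypothesis holds because $d>r$. Each selected group defines a bag containing the $k$th row of each of its pieces, and the subtracted vector is that bag's weight.

The number of rows left at the end is a multiple of $n$. Bag them arbitrarily with weight zero. The final residuals have mean norm at most $C(n/J)^{r/d}\le C'm^{-r/d}$. Thus $e_s\le C'Nm^{-r/d}$ for every $s$, and Proposition 1 gives the bound. Each step only locates vectors in a grid, so the construction takes polynomial time.

**Part (b).** Fix a design and $R\ge1$. We count the permutations $\sigma$ within $\ell_1$ distance $RK$ of its row span.

Among the closest vectors $f$ in the span, choose one that agrees with $\sigma$ in as many coordinates as possible. Those coordinates determine $f$. Otherwise, we could move $f$ along a nonzero direction in the span that vanishes on them. The distance is locally affine along this line and minimal at $f$, so it stays constant until another coordinate agrees. This contradicts the choice of $f$.

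At most $m$ of the agreeing coordinates suffice to determine $f$, so there are at most $2^KK^m$ possibilities for it. The integer vector $\sigma-\lfloor f\rfloor$ has $\ell_1$ norm at most $2RK$. There are at most $2^K\binom{\lfloor2RK\rfloor+K}K\le(6eR)^K$ such vectors. The assumption $N/m\ge\log K$ gives $K^m\le e^{rK}$. At most $(12e^{r+1}R)^K$ permutations are therefore this close to the span.

There are at most $m^{rK}$ designs. The fraction of ranking tuples for which some design is this close to all $d$ rankings is at most

$$m^{rK}\left(12e^{r+2}R/K\right)^{dK}.$$

Take $R=cKm^{-r/d}$ with $c$ small enough that this fraction is at most $e^{-K}$. For large $K$ we have $m\le K$, and hence $R\ge1$ because $r<d$.

For every other tuple and every design, (2) gives a scorer with $e_s\ge2r^2RK/N$. In the world $\pi\mathbf1$ we have $\tau\ge\pi(1-\pi)$. Proposition 1 now yields

$$\mathsf W_s(B\mid\pi\mathbf1)\ge e_s/N\ge2R/K=2c\,m^{-r/d}.\qquad∎$$
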